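# SHARP STABILITY BOUNDS IN CONVEX MULTICRITERIA LOCATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kon proved that the Pareto and weak Pareto optimal solution mappings of a continuously parameterized location problem are continuous wherever every weak Pareto optimal solution is strictly Pareto optimal. For closed convex feasible regions, we prove an estimate which needs no such hypothesis: both solution sets move no farther than the solutions of one-point problems on segments. When only the demand points move, this yields the best Lipschitz constant valid for all closed convex feasible regions. It is the largest of certain constants attached to the single gauges, so it does not grow with the number of demand points. In the plane it is finite for all gauges. In dimension at least three it is finite exactly when every unit ball is strictly convex and has δ-monotone normals. For moving and possibly nonconvex feasible regions, Kon's continuity theorem is proved under a strictly weaker hypothesis.

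2020 *Mathematics Subject Classification.* 90B85, 90C29, 90C31.
*Key words and phrases.* multicriteria location problem, gauge, Pareto optimality, Lipschitz stability, metric projection.

## 1 Introduction and preliminaries

Suppose that one facility $x\in\mathbb R^n$ is to serve demand points $d_i\in\mathbb R^n$, $i\in I\equiv\{1,\dots,\ell\}$. The vector $d\equiv(d_1,\dots,d_\ell)$ is regarded as a parameter. A *unit ball* is a compact convex set $B$ with $0\in\operatorname{int}B$, and its *gauge* is $\gamma(x)\equiv\inf\{t>0:x\in tB\}$. Symmetry is not required. For $i\in I$ and $a\in\mathbb R^n$, let $B_i(a)$ be a unit ball with gauge $\gamma_{i,a}$. Following Kon [11], we study the problem

$$(\mathrm P_d)\qquad\left|\begin{array}{ll}\min & f(x,d)\equiv\big(\gamma_{1,d_1}(x-d_1),\dots,\gamma_{\ell,d_\ell}(x-d_\ell)\big)\\ \text{s.t.}& x\in X(d).\end{array}\right.$$

We say that the problem has *fixed convex data* if $X(d)\equiv X$ is a nonempty closed convex set and $B_i(a)\equiv B_i$, so that only the demand points move. The gauge of $B_i$ is then written $\gamma_i$.

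**Definition 1.** Let $g:\mathbb R^n\to\mathbb R^\ell$ be minimized over a set $X$, with vectors compared componentwise. A point $y$ *dominates* $x$ if $g(y)\le g(x)$ and $g(y)\ne g(x)$. It *strictly dominates* $x$ if $g(y)<g(x)$. A point $x\in X$ is

(i) *Pareto optimal* if no point of $X$ dominates it;

(ii) *weak Pareto optimal* if no point of $X$ strictly dominates it;

(iii) *strictly Pareto optimal* if no $y\in X\setminus\{x\}$ satisfies $g(y)\le g(x)$.

The sets of Pareto and weak Pareto optimal solutions of $(\mathrm P_d)$ are denoted by $MS(d)$ and $WMS(d)$. Their images under $f(\cdot,d)$ are denoted by $M(d)$ and $WM(d)$.

**Definition 2.** (See [11].) A set-valued mapping $S$ is *upper semicontinuous* at $\bar d$ if $d^k\to\bar d$, $x_k\in S(d^k)$ and $x_k\to x$ imply $x\in S(\bar d)$. It is *lower semicontinuous* at $\bar d$ if $\operatorname{dist}(x,S(d^k))\to0$ whenever $d^k\to\bar d$ and $x\in S(\bar d)$. It is *continuous* at $\bar d$ if both properties hold.

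The main result of [11] is stated under the following assumption.

**(A)** The function $f$ is continuous, some $B_{i_0}(\cdot)$ is locally bounded at $\bar d_{i_0}$, the mapping $X$ is continuous at $\bar d$, and $X(d)$ is closed for $d$ near $\bar d$.

**Theorem 1.** (Theorems 9, 10 and 12 in [11].) Under (A), $WMS$ is upper semicontinuous at $\bar d$. If in addition every point of $WMS(\bar d)$ is strictly Pareto optimal, then $MS$ and $WMS$ are continuous at $\bar d$.

A simple example shows what is left open. Take the rectilinear distance, $X=\mathbb R^2$, and customers at $(0,0)$ and $(1,1)$. The Pareto optimal solutions fill the square $[0,1]^2$, and on this square both distances depend only on the sum of the coordinates. Hence the continuity statement of Theorem 1 does not apply. Even when it applies, it does not tell a planner how large an error in the solution set can result from a given error in the demand points.

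To measure errors, we fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^n$. Distances to sets and the Hausdorff distance $H$ refer to this norm, and $|\cdot|$ is the Euclidean norm. We put $\|d-d'\|_\infty\equiv\max_i\|d_i-d_i'\|$. The solution set of the one-point problem on a set $C$ is

$$P_\gamma(C,a)\equiv\operatorname*{argmin}_{x\in C}\gamma(x-a).$$

Segments $[x,y]$ may be single points.

**Definition 3.** The *segment constant* of a gauge $\gamma$ is

$$\kappa(\gamma)\equiv\sup\left\{\frac{H(P_\gamma(\sigma,a),P_\gamma(\sigma,a'))}{\|a-a'\|}:\ \sigma\text{ is a segment},\ a\ne a'\right\}\in[1,\infty].$$

**Definition 4.** A unit ball $B$ is *strictly convex* if its boundary contains no nondegenerate segment. It has *δ-monotone normals* if, for some $\delta>0$,

$$\langle\nu-\nu',u-u'\rangle\ge\delta\,|\nu-\nu'|\,|u-u'|\tag{1}$$

for all $u,u'\in\operatorname{bd}B$ and all outer Euclidean unit normals $\nu$ at $u$ and $\nu'$ at $u'$. The term is borrowed from the theory of δ-monotone mappings [12].

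Our central result, Theorem 2, compares two problems with closed convex feasible regions by means of one-point problems on segments. For fixed convex data it gives

$$H(S(d),S(d'))\le\max_{i\in I}\kappa(\gamma_i)\,\|d-d'\|_\infty,\qquad S\in\{MS,WMS\},$$

and no smaller constant is valid for all $X$ (Theorem 3). In the plane the constant is always finite, so the last hypothesis of Theorem 1 can be dropped and continuity becomes global Lipschitz continuity (Theorem 4). For $n\ge3$, Theorem 5 determines the gauges for which Lipschitz continuity holds for every convex region. Theorem 6 weakens the last hypothesis of Theorem 1 in the full generality of (A), and Theorem 7 applies it to fixed convex data.

For the qualitative stability theory of multicriteria problems, see [13] and [17]. For Lipschitz properties of linear multicriteria problems, see [6], and for recent stability results on scalar Weber problems with gauges, see [8]. The closest location results concern the Euclidean norm [7] and a common strictly convex norm in the plane (see [15]). In these two cases the Pareto set is the projection of the convex hull of the demand points onto $X$, so Lipschitz estimates follow from those for projections. Our argument needs no such formula and allows different, asymmetric and non-strictly convex gauges.

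The case $\ell=1$ belongs to approximation theory; see [2] and [9] for moduli of continuity. Planar projections are nonexpansive in the antinorm by a theorem of Karlovitz [10] (see also [14]), and a non-Lipschitz projection in $\mathbb R^3$ is constructed in [1]. The one-point facts that we need are proved in Lemmas 3–5 as tools, with no claim of priority.

Section 2 first constructs long descent segments and then examines the segment constant. Section 3 contains the stability theorems and examples, and Section 4 gives conclusions. Standard facts on subgradients are taken from [16].

## 2 Auxiliary results

First, we show that a feasible point far from the solution set is the start of a long straight descent. In Lemmas 1 and 2, the functions $g_1,\dots,g_\ell:\mathbb R^n\to\mathbb R$ are convex and are minimized over a closed convex set $X$. Moreover $x_0\in X$ and $c\in\mathbb R^n$. Monotonicity along $[x_0,y]$ is meant in the direction from $x_0$ to $y$.

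The first proof combines Browder's selection argument [4] with the radial retraction familiar from the Leray–Schauder alternative.

**Lemma 1.** Let $W$ be the set of weak Pareto optimal solutions, and let $\|x_0-c\|<R<\operatorname{dist}(c,W)$. Then there is $y\in X$ with $\|y-c\|=R$ such that every $g_i$ is strictly decreasing along $[x_0,y]$.

**Proof.** Put $K\equiv\{z:\|z-c\|\le R\}$ and $D\equiv X\cap K$. The set $D$ is nonempty, compact and convex, and it misses $W$. Hence the relatively open sets $U_z\equiv\{y\in D:g(z)<g(y)\}$, $z\in X$, cover $D$. Take a finite subcover $U_{z_1},\dots,U_{z_m}$ and a subordinate continuous partition of unity $\varphi_1,\dots,\varphi_m$. The mapping $T(y)\equiv\sum_j\varphi_j(y)z_j$ is continuous, and convexity gives

$$T(y)\in X,\qquad g(T(y))<g(y)\qquad(y\in D).$$

Let $\mu$ be the gauge of $K-x_0$, and put

$$\pi(z)\equiv x_0+\frac{z-x_0}{\max\{1,\mu(z-x_0)\}}.$$

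Then $\pi$ maps $X$ continuously into $D$ and fixes $D$. By Brouwer's theorem, $y=\pi(T(y))$ for some $y\in D$. Since $T(y)\ne y$, the point $T(y)$ lies outside $K$. Thus $\|y-c\|=R$, and $y$ lies strictly between $x_0$ and $T(y)$. As $g_i$ is convex and $g_i(T(y))<g_i(y)$, it is strictly decreasing along $[x_0,y]$. □

Ordinary domination is not an open relation, so this proof does not carry over to Pareto optimality. We use augmented criteria, as in [18], and pass to a limit. Strictness may be lost in the limit, and it is then restored by tilting the segment.

**Lemma 2.** Let $E$ be the set of Pareto optimal solutions, and let $\|x_0-c\|<R<\operatorname{dist}(c,E)$. Then there is $y\in X$ with $\|y-c\|=R$ such that, along $[x_0,y]$, every $g_i$ is nonincreasing and at least one is strictly decreasing.

**Proof.** Choose $R_1$ with $R<R_1<\operatorname{dist}(c,E)$. For $\varepsilon>0$ put $g_i^\varepsilon\equiv g_i+\varepsilon\sum_jg_j$. Domination for $g$ implies strict domination for $g^\varepsilon$. So all weak Pareto optimal solutions for $g^\varepsilon$ lie in $E$, and Lemma 1 applies to $g^\varepsilon$ with radius $R_1$. Let $\varepsilon\to0$ along a sequence for which the resulting end points converge. We obtain $y_1\in X$ with $\|y_1-c\|=R_1$ such that every $g_i$ is nonincreasing along $[x_0,y_1]$.

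Put $v\equiv y_1-x_0$ and $x(s)\equiv x_0+sv$. Let $\alpha\in(0,1)$ satisfy $\|x(\alpha)-c\|=R$. By convexity, $\|x(s)-c\|>R$ for $s>\alpha$. If some $g_i$ is strictly decreasing along $[x_0,x(\alpha)]$, we take $y=x(\alpha)$. Otherwise, convexity and monotonicity show that every $g_i$ is constant on $\sigma\equiv[x(\alpha),y_1]$. We assume this from now on.

Since $y_1\notin E$, some $z\in X$ dominates $y_1$. Put $e\equiv z-y_1$. For $\alpha<s<1$, a subgradient of $g_i$ at $x(s)$ is orthogonal to $v$, and is therefore a subgradient at every point of $\sigma$. Hence $G_i\equiv\partial g_i(x(s))$ does not depend on $s\in(\alpha,1)$, and

$$\lambda_i\equiv\max_{p\in G_i}\langle p,e\rangle\le g_i(z)-g_i(y_1)\le0.$$

At least one $\lambda_i$ is negative.

Fix $\alpha<s_1<s_2<1$. For small $t>0$ and $k=1,2$, put

$$q_k\equiv x_0+s_k(v+te)=(1-s_kt)\,x\!\left(\frac{s_k(1-t)}{1-s_kt}\right)+s_kt\,z.$$

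The point $q_k$ is a convex combination of $z$ and a point of $\sigma$. Thus $q_k\in X$ and $g(q_k)\le g(y_1)$.

If $\lambda_i=0$, the subgradient inequality at $x(s_k)$ gives $g_i(q_k)\ge g_i(y_1)$, so $g_i(q_2)=g_i(q_1)$. If $\lambda_i<0$, the formula for the directional derivative gives

$$g_i(q_2)-g_i(q_1)=(s_2-s_1)\lambda_it+o(t)<0.$$

Therefore, for sufficiently small $t$, the point $q_2$ dominates $q_1$, and $\|q_1-c\|>R$. Since $q_1$ lies between $x_0$ and $q_2$, convexity shows that along $[x_0,q_1]$ every $g_i$ is nonincreasing and one is strictly decreasing. Take $y\in[x_0,q_1]$ with $\|y-c\|=R$. □

Next, we examine the segment constant of a gauge $\gamma$ with unit ball $B$. Let $r,\rho>0$ satisfy $\{|x|\le r\}\subset B\subset\{|x|\le\rho\}$. For $v\ne0$, let $\tau_v(w)$ be the least minimizer of $t\mapsto\gamma(w+tv)$. Then

$$P_\gamma(x+\mathbb Rv,a)=\{x+tv:\ \tau_v(x-a)\le t\le-\tau_{-v}(x-a)\}.$$

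Passing to a segment of this line replaces the two bounds by their nearest points in the parameter interval of the segment. This operation is nonexpansive, and it changes nothing if the segment is long enough. Consequently,

$$\kappa(\gamma)=\sup_{\|v\|=1}\operatorname{Lip}(\tau_v),\tag{2}$$

and lines may replace segments in Definition 3. For $n=1$ we have $\kappa(\gamma)=1$. In every dimension, finiteness of $\kappa(\gamma)$ is independent of the choice of $\|\cdot\|$.

**Lemma 3.** Let $n=2$. For $u\in\operatorname{bd}B$ and $v\ne0$ such that the line $u+\mathbb Rv$ supports $B$, put

$$Q_{u,v}w\equiv\frac{\det(u,w)}{\det(u,v)}\,v.$$

Then $\kappa(\gamma)$ is the supremum of the operator norms $\|Q_{u,v}\|$. In particular:

(i) If $\|\cdot\|=|\cdot|$, then $\kappa(\gamma)\le\rho/r$.

(ii) If $\gamma$ is a norm and $\|\cdot\|=\gamma$, then $\kappa(\gamma)\le2$, with equality for the rectilinear norm.

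(iii) (Compare [10].) If $\gamma$ is a norm and $\|\cdot\|$ is its *antinorm* $\|w\|=\max_{u\in B}|\det(u,w)|$, then $\kappa(\gamma)=1$.

**Proof.** Fix $v$ with $\|v\|=1$. The two supporting lines parallel to $v$ meet $B$ in segments $F^+$ and $F^-$. Let $u^\pm$ be the first point of $F^\pm$ in the direction $v$. If $w=\alpha u^\pm+\beta v$ with $\alpha\ge0$, then $\tau_v(w)=-\beta$. So $\tau_v(w)v=-Q_{u^\pm,v}w$ on the two closed half-planes bounded by $\mathbb Rv$, and $\operatorname{Lip}(\tau_v)=\max_\pm\|Q_{u^\pm,v}\|$. Replacing $v$ by $-v$ gives the other end points of $F^\pm$. Since $Q_{u,v}$ is affine in $u\in F^\pm$, its norm is largest at an end point. The formula now follows from (2).

(i) The Euclidean operator norm of $Q_{u,v}$ is $|u|/\operatorname{dist}(0,u+\mathbb Rv)\le\rho/r$.

(ii) If $w=\alpha u+\beta v$, then $|\alpha|\le\gamma(w)$, so $\gamma(Q_{u,v}w)=\gamma(w-\alpha u)\le2\gamma(w)$. For the rectilinear norm, equality holds with $u=(1,0)$, $v=(1,1)$ and $w=(0,1)$.

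(iii) Here $|\det(u,v)|=\|v\|$, so $\|Q_{u,v}w\|=|\det(u,w)|\le\|w\|$. □

**Lemma 4.** Let $B$ be strictly convex. Then $\kappa(\gamma)<\infty$ if and only if $B$ has δ-monotone normals.

**Proof.** We may take $\|\cdot\|=|\cdot|$.

Suppose that $\kappa\equiv\kappa(\gamma)<\infty$. Let $u,u',\nu,\nu'$ be as in (1), with $h\equiv\nu-\nu'\ne0$. Put $z\equiv u'-u$ and

$$A\equiv\langle\nu-\nu',u-u'\rangle=-\langle\nu,z\rangle+\langle\nu',z\rangle.$$

Both terms on the right are nonnegative. Also $\langle\nu,h\rangle=-\langle\nu',h\rangle=|h|^2/2$. So for $s>2A/|h|^2$, the vector $v\equiv z+sh$ satisfies $\langle\nu,v\rangle>0>\langle\nu',v\rangle$. Hence $\gamma(u+tv)>1$ for $t>0$, and $\gamma(u'+tv)>1$ for $t<0$. This gives

$$P_\gamma(\mathbb Rv,-u)\subset\{tv:t\le0\},\qquad P_\gamma(\mathbb Rv,v-u')\subset\{tv:t\ge1\}.$$

The two demand points differ by $sh$. Thus $|v|\le\kappa s|h|$, and $|z|\le(\kappa+1)s|h|$. Letting $s$ decrease to $2A/|h|^2$ proves (1) with $\delta=1/(2\kappa+2)$.

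Conversely, assume (1). Fix a unit vector $v$, and let $\Pi$ be the orthogonal projection onto $v^\perp$. Given $w$ and $w'$, put

$$\varepsilon\equiv|w-w'|,\quad y\equiv w+\tau_v(w)v,\quad y'\equiv w'+\tau_v(w')v,\quad s\equiv\gamma(y),\quad s'\equiv\gamma(y').$$

Since $s$ and $s'$ are the minima of $\gamma$ on $w+\mathbb Rv$ and $w'+\mathbb Rv$, we have $|s-s'|\le\varepsilon/r$. If $ss'=0$, it follows that $|y-y'|\le\rho\varepsilon/r$.

Otherwise, the boundary points $u\equiv y/s$ and $u'\equiv y'/s'$ have outer unit normals $\nu,\nu'\in v^\perp$. We have $\delta|u-u'|\le|\Pi(u-u')|$. Indeed, this follows from (1) if $\nu\ne\nu'$, while $\nu=\nu'$ forces $u=u'$ by strict convexity. From $y-y'=s'(u-u')+(s-s')u$ and $|\Pi(y-y')|\le\varepsilon$ we get

$$s'|\Pi(u-u')|\le(1+\rho/r)\varepsilon,\qquad|y-y'|\le(1+\rho/r)\varepsilon/\delta+\rho\varepsilon/r.$$

In both cases,

$$|\tau_v(w)-\tau_v(w')|\le|y-y'|+\varepsilon\le(1+\rho/r)(1+1/\delta)\varepsilon.$$

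By (2), $\kappa(\gamma)$ is finite. □

**Lemma 5.** Let $n\ge3$. Assume that, for every nonempty compact convex set $C$, the mapping $P_\gamma(C,\cdot)$ is Lipschitz on bounded sets with respect to $H$. Then $B$ is strictly convex and $\kappa(\gamma)<\infty$.

**Proof.** (i) Suppose that $\operatorname{bd}B$ contains a nondegenerate segment. Since $n\ge3$, the segment lies in a two-dimensional plane $L$ contained in a supporting hyperplane of $B$. Put $F\equiv B\cap L$. On $L$ we have $\gamma\ge1$, with equality exactly on $F$. So if $C\subset L$ and $a$ is parallel to $L$, then $P_\gamma(C,a)=C\cap(F+a)$ whenever this intersection is nonempty.

Choose $b\in F$ and orthonormal vectors $e,e'$ parallel to $L$ as follows. If $F$ is a segment, let $b$ be its midpoint and $e'$ its direction. Otherwise, take a disc in $F$ touching the relative boundary of $F$ at a point $b$, and let $e$ be the outer normal of this disc at $b$. In both cases $\langle e,x-b\rangle\le0$ on $F$.

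Let $C$ be the unit disc in $L$ with center $b+e$. Then $C\cap F=\{b\}$. For a small constant $\theta>0$ and all small $t>0$, the set $C\cap(F+te)$ contains $b+te+\theta\sqrt t\,e'$ in the first case, and $b+\frac t2e+\theta\sqrt t\,e'$ in the second. Thus $H(P_\gamma(C,0),P_\gamma(C,te))$ is at least a positive multiple of $\sqrt t$, contrary to the assumption. Hence $B$ is strictly convex.

(ii) By strict convexity, $P_\gamma(C,a)$ is a single point, and by compactness it depends continuously on $(C,a)$. Likewise, each $\tau_v$ is continuous. Consider the complete metric space of nonempty compact convex sets. Let $\mathcal K_m$ consist of those $C$ for which $P_\gamma(C,\cdot)$ is $m$-Lipschitz on $\{a:\operatorname{dist}(a,C)<1\}$. The sets $\mathcal K_m$, $m\in\mathbb N$, are closed and cover the space. By Baire's theorem, some $\mathcal K_m$ contains a neighborhood of some $C_0$.

Fix $v$ with $\|v\|=1$ and write $\tau\equiv\tau_v$. We shall show that

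$$\limsup_{w\to w_0}\frac{|\tau(w)-\tau(w_0)|}{\|w-w_0\|}\le m\qquad(w_0\notin\mathbb Rv).\tag{3}$$

It follows that $\tau$ is $m$-Lipschitz on each segment missing $\mathbb Rv$. By continuity it is then $m$-Lipschitz everywhere, and (2) gives $\kappa(\gamma)\le m$.

Let $w_k\to w_0$ realize the upper limit in (3), and put $y_k\equiv w_k+\tau(w_k)v$ for $k\ge0$. Since $\tau$ is positively homogeneous, we may assume $\|y_0\|<1$. For $k\ge1$ there is $p_k\in\partial\gamma(y_k)$ with $\langle p_k,v\rangle=0$. After passing to a subsequence, $p_k\to p_0\in\partial\gamma(y_0)$. Here $p_0\ne0$, because $y_0\ne0$.

Choose a point $b$ close to $C_0$ and a small $\varepsilon>0$ such that

$$\langle p_0,b\rangle<\min_{x\in C_0}\langle p_0,x\rangle,\qquad C\equiv\operatorname{co}\big(C_0\cup[b-\varepsilon v,b+\varepsilon v]\big)\in\mathcal K_m.$$

Put $a_k\equiv b-w_k-\tau(w_0)v$ and

$$x_k\equiv a_k+y_k=b+(\tau(w_k)-\tau(w_0))v.$$

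For $k=0$ and for all large $k$, the point $x_k$ belongs to $C$ and minimizes $\langle p_k,\cdot\rangle$ over $C$, and $\|x_k-a_k\|<1$. As $p_k\in\partial\gamma(x_k-a_k)$, we get $P_\gamma(C,a_k)=\{x_k\}$. Therefore

$$|\tau(w_k)-\tau(w_0)|=\|x_k-x_0\|\le m\|a_k-a_0\|=m\|w_k-w_0\|,$$

which proves (3). □

The last lemma shows that any instability of a one-point problem reappears in the multicriteria problem.

**Lemma 6.** Assume fixed convex data, and let $S\in\{MS,WMS\}$, $i\in I$ and $a,a'\in\mathbb R^n$. Then there are $d,d'$ with $d_i=a$, $d_i'=a'$ and $d_j=d_j'\in X$ for $j\ne i$, such that

$$H(S(d),S(d'))\ge H(P_{\gamma_i}(X,a),P_{\gamma_i}(X,a')).$$

**Proof.** The case $\ell=1$ is trivial, so let $\ell\ge2$. Denote the two compact sets on the right by $A$ and $A'$. By symmetry, we may assume that $\operatorname{dist}(x,A')=H(A,A')$ for some $x\in A$.

For $S=MS$, place the other demand points at $x$. Then $MS(d)=\{x\}$. The set $MS(d')$ meets $A'$, since it contains any minimizer of $\sum_jf_j(\cdot,d')$ over $A'$. This gives the inequality.

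For $S=WMS$, place the other demand points at some $x'\in A'$. In $(\mathrm P_{d'})$ the point $x'$ strictly dominates all of $X\setminus A'$, so $WMS(d')=A'$. Since $x\in WMS(d)$, the inequality follows. □

## 3 Main results

First, we compare two problems whose demand points, gauges and feasible regions may all differ.

**Theorem 2.** Let $d,d'\in\mathbb R^{n\ell}$, and assume that $X(d)$ and $X(d')$ are nonempty, closed and convex. Put $\eta\equiv H(X(d),X(d'))$. Let $\omega$ be the supremum of

$$H\Big(P_{\gamma_{i,d_i}}([x,y],d_i),\ P_{\gamma_{i,d_i'}}([x',y'],d_i')\Big)$$

over all $i\in I$, $x,y\in X(d)$ and $x',y'\in X(d')$ with $\|x-x'\|\le\eta$ and $\|y-y'\|\le\eta$. Then

$$H(MS(d),MS(d'))\le\omega,\qquad H(WMS(d),WMS(d'))\le\omega.$$

**Proof.** Let $S\in\{MS,WMS\}$. The sets $S(d)$ and $S(d')$ are nonempty, because they contain the minimizers of the sum of the criteria. By symmetry, it suffices to rule out the existence of $x\in S(d)$ and $R$ with

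$$\omega<R<\operatorname{dist}(x,S(d')).$$

Suppose that they exist, and choose $x'\in X(d')$ with $\|x-x'\|\le\eta$. The degenerate segments $\{x\}$ and $\{x'\}$ show that $\|x-x'\|\le\omega<R$. We apply Lemma 1 if $S=WMS$, and Lemma 2 if $S=MS$, to $(\mathrm P_{d'})$ with $c=x$ and $x_0=x'$. This gives $y'\in X(d')$ with $\|y'-x\|=R$ such that every $f_i(\cdot,d')$ is nonincreasing along $[x',y']$. Let $J$ be the set of indices for which it is strictly decreasing. Then $J\ne\emptyset$, and $J=I$ if $S=WMS$.

Choose $y\in X(d)$ with $\|y-y'\|\le\eta$. Let $A_i$ be the set of minimizers of $f_i(\cdot,d)$ on $[x,y]$, and $A_i'$ that of $f_i(\cdot,d')$ on $[x',y']$. By definition, $H(A_i,A_i')\le\omega$.

For every $i$ we have $y'\in A_i'$. So there is $z_i\in A_i$ with $\|z_i-y'\|\le\omega<R$. In particular, $z_i\ne x$ and $f_i(z_i,d)\le f_i(x,d)$.

For $i\in J$ we have $A_i'=\{y'\}$, so all of $A_i$ lies within distance $\omega$ of $y'$. Hence $x\notin A_i$, and $f_i(z_i,d)<f_i(x,d)$.

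Let $z$ be the point nearest to $x$ among $z_1,\dots,z_\ell$. Then $z\in X(d)$, $z\ne x$, and $z\in[x,z_i]$ for all $i$. By convexity, $f_i(z,d)\le f_i(x,d)$ for all $i$, with strict inequality for $i\in J$. This contradicts $x\in S(d)$. □

Next, we specialize to fixed convex data, for which the estimate gives the exact worst-case constant.

**Theorem 3.** Assume fixed convex data. Let $S\in\{MS,WMS\}$ and $\kappa\equiv\max_i\kappa(\gamma_i)$.

(i) If $\kappa<\infty$, then

$$H(S(d),S(d'))\le\kappa\,\|d-d'\|_\infty\qquad(d,d'\in\mathbb R^{n\ell}).\tag{4}$$

(ii) For the given gauges and any number $\kappa'<\kappa$, there is a segment $X$ for which (4) fails with $\kappa'$ in place of $\kappa$.

(iii) If $\kappa<\infty$ and $\gamma_i\le C\|\cdot\|$ for all $i$, then $M$ and $WM$ are Lipschitz with constant $C(\kappa+1)$, where $\mathbb R^\ell$ carries the maximum norm.

**Proof.** In Theorem 2 we now have $\eta=0$, so the two segments coincide. Hence $\omega\le\kappa\|d-d'\|_\infty$, which proves (i). Statement (ii) follows from Definition 3 and Lemma 6. Statement (iii) follows from (i) and the inequality

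$$|f_i(x,d)-f_i(x',d')|\le C\big(\|x-x'\|+\|d_i-d_i'\|\big).\qquad\square$$

With a common gauge $\gamma$ satisfying $\kappa(\gamma)<\infty$, even the number of demand points may change. Let $A$ and $A'$ be nonempty finite sets of demand points, and list all pairs $(a,a')\in A\times A'$ with $\|a-a'\|\le H(A,A')$. Every point of either set occurs in the list, and repeating a criterion does not change the solution sets. So (4) gives

$$H(S(A),S(A'))\le\kappa(\gamma)H(A,A').$$

Theorem 3 and Lemma 3 immediately give the planar result.

**Theorem 4.** Let $n=2$ and assume fixed convex data, with arbitrary gauges. Then $MS$, $WMS$, $M$ and $WM$ are Lipschitz on $\mathbb R^{2\ell}$. For $MS$ and $WMS$, the following constants are valid for every $\ell$ and every $X$.

(i) In the Euclidean norm, the constant $\max_i\rho_i/r_i$, where $\{|x|\le r_i\}\subset B_i\subset\{|x|\le\rho_i\}$.

(ii) If all $\gamma_i$ equal one norm and errors are measured in that norm, the constant $2$. For the rectilinear norm, no smaller constant is valid for all $X$.

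(iii) If all $\gamma_i$ equal one norm and errors are measured in its antinorm, the constant $1$.

In higher dimensions the shape of the unit balls is decisive.

**Theorem 5.** Let $n\ge3$, fix unit balls $B_1,\dots,B_\ell$, and let $S\in\{MS,WMS\}$. For problems with fixed convex data, the following statements are equivalent.

(a) For every nonempty compact convex $X$, the mapping $S$ is Lipschitz on bounded sets, with constants that may depend on $X$.

(b) The mapping $S$ is Lipschitz on $\mathbb R^{n\ell}$, with one constant for all nonempty closed convex $X$.

(c) $\kappa(\gamma_i)<\infty$ for every $i$.

(d) Every $B_i$ is strictly convex and has δ-monotone normals.

**Proof.** Assume (a). The additional demand points in Lemma 6 lie in the compact set $X$. So that lemma shows that each $P_{\gamma_i}(X,\cdot)$ is Lipschitz on bounded sets. Lemmas 5 and 4 then give (d). Lemma 4 shows that (d) implies (c), and Theorem 3 shows that (c) implies (b). Clearly (b) implies (a). □

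**Example 1.** Let $\operatorname{bd}B$ be of class $C^2$ with positive principal curvatures. Then $B$ is strictly convex, and there are $c_1,c_2>0$ with $\langle\nu-\nu',u-u'\rangle\ge c_1|u-u'|^2$ and $|\nu-\nu'|\le c_2|u-u'|$. So (1) holds with $\delta=c_1/c_2$. In particular, (d) holds when the unit balls are ellipsoids, which need not be centered at the origin.

**Example 2.** Let $n\ge3$, and let all gauges equal the $p$-norm $\gamma$, where $1<p<\infty$ and $p\ne2$. We work in the first three coordinates. Suppose that $y_1,y_2,y_3>0$ and $\sum_jy_j^{p-1}v_j=0$ with $v\ne0$. Then $\tau_v(y)=0$, and the implicit function theorem gives

$$\frac{\partial\tau_v}{\partial w_1}(y)=-\frac{y_1^{p-2}v_1}{\sum_jy_j^{p-2}v_j^2}.$$

For small $s>0$ put $\theta\equiv s^{|p-2|/2}$, and take

$$y=(1,1,s),\quad v=(\theta,-\theta-s^{p-1},1)\qquad\text{if }p>2,$$

$$y=(s,1,1),\quad v=(\theta,1,-1-s^{p-1}\theta)\qquad\text{if }p<2.$$

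In both cases $|v|\ge1$, and the derivative is asymptotic to $-1/(3\theta)$ as $s\to0$. Thus $\kappa(\gamma)=\infty$. By Theorem 5, $MS$ fails to be Lipschitz on bounded sets for some compact convex $X$. So strict convexity alone is not enough.

**Example 3.** In $\mathbb R^3$ even continuity can fail, and no constraint is needed for this. Put $u_\theta\equiv(\cos\theta,\sin\theta,0)$. Let $\gamma$ be the norm whose unit ball is the convex hull of all $u_\theta$ and the four points $(\pm1,0,\pm1)$. Take $X=\mathbb R^3$, $\gamma_1=\gamma_2=\gamma$ and $d(\theta)\equiv(0,2u_\theta)$. Then

$$MS(d(\theta))=WMS(d(\theta))=\{x:\gamma(x)+\gamma(2u_\theta-x)=2\}.$$

Indeed, $2$ is the least value of this sum, and a point with a larger sum is strictly dominated by a point of $[0,2u_\theta]$. For $0<\theta<\pi$ we have $\gamma\ge\langle u_\theta,\cdot\rangle$, with equality only on the ray through $u_\theta$. So the solution set is $[0,2u_\theta]$. For $\theta=0$ it contains $(1,0,1)$. Hence neither mapping is lower semicontinuous at $d(0)$.

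Finally, we return to the setting of (A), in which the gauges may vary and $X(d)$ need not be convex. Example 3 shows that the last hypothesis of Theorem 1 cannot simply be deleted. We replace it by the following parametric variant of Brown's property (P) [5].

**(T)** Whenever $x,y\in WMS(\bar d)$ are distinct and satisfy $f(x,\bar d)\le f(y,\bar d)$ or $f(y,\bar d)\le f(x,\bar d)$, there is $\lambda\in(0,1)$ with the following property. For all $(y',d)$ near $(y,\bar d)$ with $y'\in X(d)$, we have $y'+\lambda(x-y)\in X(d)$ and

$$f_i(y'+\lambda(x-y),d)\le f_i(y',d)\quad\text{for every }i\text{ with }f_i(x,\bar d)=f_i(y,\bar d).$$

If every point of $WMS(\bar d)$ is strictly Pareto optimal, there are no such pairs $x,y$, and (T) holds. The next theorem therefore contains the continuity statement of Theorem 1.

**Theorem 6.** Under (A) and (T), the mappings $MS$, $WMS$, $M$ and $WM$ are continuous at $\bar d$.

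**Proof.** Let $d^k\to\bar d$. By the local boundedness of $B_{i_0}(\cdot)$,

$$\{x_k\}\text{ is bounded whenever }\{f(x_k,d^k)\}\text{ is bounded.}\tag{5}$$

For a pair $x,y$ as in (T), we call an index $i$ *tied* if $f_i(x,\bar d)=f_i(y,\bar d)$.

(i) *Upper semicontinuity of the solution mappings.* For $WMS$ this is part of Theorem 1. Let $y_k\in MS(d^k)$ and $y_k\to y$, so that $y\in WMS(\bar d)$. Suppose that some $x\in X(\bar d)$ dominates $y$. Then $x\in WMS(\bar d)$, and (T) applies. For large $k$, the point $z_k\equiv y_k+\lambda(x-y)$ lies in $X(d^k)$ and is no worse than $y_k$ at the tied indices.

At every other index, convexity gives $f_i(y+\lambda(x-y),\bar d)<f_i(y,\bar d)$. Hence $f_i(z_k,d^k)<f_i(y_k,d^k)$ for large $k$. At least one index is not tied, so $z_k$ dominates $y_k$. This contradiction shows that $y\in MS(\bar d)$.

(ii) *Lower semicontinuity of the solution mappings.* Let $S\in\{MS,WMS\}$ and $x\in S(\bar d)$. Suppose, after passing to a subsequence, that $\operatorname{dist}(x,S(d^k))\ge\varepsilon>0$ for all $k$. By (A), we may assume that every $X(d^k)$ is nonempty and closed. Put

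$$\psi(y,d)\equiv\max_i\big(f_i(y,d)-f_i(x,\bar d)\big).$$

Let $m_k$ be the minimum of $\psi(\cdot,d^k)$ over $X(d^k)$, and let $A_k$ be the compact set of minimizers. Then $A_k\subset WMS(d^k)$. Any minimizer of $\sum_if_i(\cdot,d^k)$ over $A_k$ is Pareto optimal, so $C_k\equiv A_k\cap S(d^k)$ is nonempty.

Lower semicontinuity of $X$ gives $\limsup m_k\le0$. By (5), the sets $A_k$ are uniformly bounded. Every cluster point $y$ of a sequence $y_k\in A_k$ lies in $X(\bar d)$ and satisfies $f(y,\bar d)\le f(x,\bar d)$. Since $x\in WMS(\bar d)$, it follows that $y\in WMS(\bar d)$ and $\psi(y,\bar d)=0$. In particular, $m_k\to0$.

Let $Z$ be the set of all cluster points of sequences $y_k\in C_k$. It is nonempty and compact, and $x\notin Z$. Choose $y\in Z$ nearest to $x$, and points $y_k\in C_k$ tending to $y$ along a subsequence. Apply (T) to $x,y$. For large $k$ in this subsequence, $z_k\equiv y_k+\lambda(x-y)$ lies in $X(d^k)$. At a tied index,

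$$f_i(z_k,d^k)-f_i(x,\bar d)\le f_i(y_k,d^k)-f_i(x,\bar d)\le m_k.$$

At any other index, the left side tends to a limit not exceeding $(1-\lambda)(f_i(y,\bar d)-f_i(x,\bar d))<0$, so it is eventually less than $m_k$. Thus $z_k\in A_k$.

If $S=WMS$, this means $z_k\in C_k$. If $S=MS$, then all indices are tied, because $x$ is Pareto optimal. Hence $f(z_k,d^k)\le f(y_k,d^k)$, and again $z_k\in C_k$. In both cases $y+\lambda(x-y)\in Z$. This point is nearer to $x$ than $y$, a contradiction.

(iii) *The value mappings.* Their lower semicontinuity follows from (ii) and the continuity of $f$. For upper semicontinuity, take a convergent sequence of optimal values. By (5), corresponding solutions have a convergent subsequence, and (i) applies to it. □

To verify (T) for fixed convex data, we use the original property.

**Definition 5.** (See [5], [19].) A closed convex set $C$ has *property (P)* if, whenever $u,u+z\in C$, there is $\lambda>0$ such that $u'+\lambda z\in C$ for all $u'\in C$ near $u$.

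By convexity, any smaller positive $\lambda$ also works. Strictly convex unit balls have (P), because $u+z/2$ is an interior point when $z\ne0$. Polyhedra, including $\mathbb R^n$, have (P) with $\lambda=1/2$. Indeed, constraints active at $u$ do not increase in the direction $z$, and the other constraints are inactive at $u+z/2$.

For one demand point, the connection between (P) and continuity of projections goes back to [5] and [3]. The following theorem is its multicriteria counterpart.

**Theorem 7.** Assume fixed convex data. If $X$ and all $B_i$ have property (P), then $MS$, $WMS$, $M$ and $WM$ are continuous on $\mathbb R^{n\ell}$. If some $B_i$ lacks property (P), then there is a segment $X$ for which neither $MS$ nor $WMS$ is continuous on $\mathbb R^{n\ell}$.

**Proof.** Fixed convex data satisfy (A), so for the first statement we check (T) at an arbitrary $\bar d$. Let $x,y$ be as in (T), and put $z\equiv x-y\ne0$. Property (P) of $X$ gives the feasibility requirement for all small $\lambda$.

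Let $i$ be tied, and put $w\equiv y-\bar d_i$ and $s\equiv\gamma_i(w)=\gamma_i(w+z)$. Then $s>0$. Apply (P) to the points $w/s$ and $(w+z)/s$ of $B_i$, and let $\lambda_i$ be the resulting number. For $w'$ near $w$, we have $s'\equiv\gamma_i(w')\ge s/2$ and $w'/s'+\lambda_iz/s\in B_i$. That is,

$$\gamma_i\big(w'+\lambda_i(s'/s)z\big)\le\gamma_i(w').$$

By convexity, $\gamma_i(w'+\lambda z)\le\gamma_i(w')$ for $0<\lambda\le\lambda_i/2$. So (T) holds with a sufficiently small $\lambda$, and Theorem 6 applies.

Now suppose that $B_i$ lacks (P). Then there are $u,u+z\in B_i$ and $u_k\in B_i$ with $u_k\to u$ and $u_k+z/2\notin B_i$. It follows that $z\ne0$ and $\gamma_i(u+z/2)=1$, so $\gamma_i=1$ on $[u,u+z]$. On the other hand, $\gamma_i(u_k+z/2)>\gamma_i(u_k)$, so $t\mapsto\gamma_i(u_k+tz)$ is strictly increasing for $t\ge1/2$. With $X\equiv[0,z]$ we obtain

$$P_{\gamma_i}(X,-u)=X,\qquad P_{\gamma_i}(X,-u_k)\subset[0,z/2].$$

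This settles the case $\ell=1$. For $\ell\ge2$, put $\bar d_i=-u$ and $d_i^k=-u_k$. If the other demand points are placed at $0$, then $WMS(\bar d)=X$ and $WMS(d^k)\subset[0,z/2]$, so $WMS$ is not lower semicontinuous. If they are placed at $z$, then $MS(\bar d)=\{z\}$, while $MS(d^k)$ meets $[0,z/2]$ as in the proof of Lemma 6. So $MS$ is not upper semicontinuous. □

The rectilinear example of Section 1 satisfies (T) by this proof, but it violates the last hypothesis of Theorem 1. Thus Theorem 6 is a strict extension of Kon's continuity theorem.

## 4 Conclusions

For closed convex feasible regions, Theorem 2 bounds the movement of the Pareto and weak Pareto optimal solution sets by that of one-point problems on segments. When only the demand points move, Theorem 3 identifies the best Lipschitz constant over all such regions. This constant is finite for all planar gauges (Theorem 4). In higher dimensions it is finite exactly for strictly convex unit balls with δ-monotone normals (Theorem 5). Theorem 6 extends the continuity theorem of [11] to problems with ties among optimal solutions. For fixed gauges, Theorem 7 shows that property (P) of the unit balls is necessary and sufficient for continuity on every nonempty polyhedral region.

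The sharpness statements concern the worst feasible region. For one prescribed region, such as $X=\mathbb R^n$, the best constant may be smaller, and it is not determined here.
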